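# Distributed Estimation with Multiple Samples and Little Memory per User: Sharp Rates and a Second Phase Transition

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of a distribution on $k$ symbols when each of $n$ users reads $m$ samples once, using $s$ bits of memory, and then sends $\ell\le s$ bits. With unlimited memory, the dependence of the error on the bit budget is known to change from exponential to polynomial as $m$ grows. We show that limited memory produces a second transition. For $\ell=s$ and $k<m\le k4^s$, the minimax total variation error is $\sqrt{k^2\log(1+m/k)/(mns)}$, until it meets the centralized rate. For $m>k4^s$ it is $\sqrt{k/n}\,(k/(m2^s))^{1/3}$, which is exponential in $s$ again. Given enough users, our bounds match up to constants whenever $\log(m/k)=O(s)$. The protocols are noninteractive, and the lower bounds allow interaction.

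## 1 Introduction

### 1.1 Background and motivation

Acharya, Canonne, Liu, Sun and Tyagi [1] showed that a short message can be worth many samples. A user who tosses a coin $m$ times can send one bit that is as useful to the server, up to a constant, as all the tosses. To compute that bit, however, the user first counts the heads. A sensor that sees its samples one at a time then needs far more memory than bandwidth.

We ask whether this is necessary. *How many samples is a user worth if it can remember little more than it can send?*

### 1.2 Problem setting and notation

Let $\Delta_k$ be the set of distributions on $[k]$, with $k\ge2$. Each of $n$ users receives its own stream $X^{(1)},\dots,X^{(m)}$ of i.i.d. samples from an unknown $\mathbf p\in\Delta_k$.

A user runs a *program* with $2^s$ states. It starts in a fixed state $M_0$ and draws
$$M_t\sim Q_t(\cdot\mid M_{t-1},X^{(t)}),\qquad t=1,\dots,m .$$
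It then sends an $\ell$-bit randomized function $Y$ of $M_m$, where $1\le\ell\le s$. The kernels $Q_t$ may vary with $t$. Thus a clock and fresh randomness are free, as is usual for read-once branching programs.

In a *noninteractive* protocol all programs are fixed in advance. In a *sequentially interactive* protocol each program may depend on earlier messages and on a public random seed.

**Distribution estimation.** The minimax risk, over sequentially interactive protocols and estimators, is
$$\mathcal R=\mathcal R(\ell,s,k,n,m):=\inf\ \sup_{\mathbf p\in\Delta_k}\mathbb E[\mathrm{TV}(\hat{\mathbf p},\mathbf p)].$$

We write $\lambda:=m/k$. Logarithms are binary, except for $\ln$, and $|\cdot|$ is the Euclidean norm. The letter $C$ and the symbols $\lesssim,\gtrsim,\asymp$ refer to absolute constants.

### 1.3 Prior results and our contribution

With unlimited memory and enough users, [1] attains the rates
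$$\sqrt{\frac{k^2}{mn2^\ell}},\qquad \sqrt{\frac k{mn}}\vee\sqrt{\frac{k\log(1+k/m)}{n\ell}},\qquad \sqrt{\frac k{mn}}\vee\sqrt{\frac{k^2}{mn\ell}}\tag{1}$$
for $m<k/2^\ell$, for $k/2^\ell\le m<k$, and for $m\ge k$, respectively. It proves that the first is tight, and that the third is tight when $m\ge k\log k$. The remaining cases are settled there up to logarithmic factors.

The first two rates need no memory beyond the message itself. For users with only that much memory, both are optimal up to constants.

**Theorem 1.1.** *Let $m\le k$ and $\ell=s$. For every $n$,*
$$\mathcal R\asymp\begin{cases}1\wedge\sqrt{\dfrac{k^2}{mn2^s}},& m\le k/2^s,\\[3mm] 1\wedge\left(\sqrt{\dfrac k{mn}}\vee\sqrt{\dfrac{k\log(1+k/m)}{ns}}\right),& k/2^s<m\le k.\end{cases}$$
*A noninteractive protocol attains these rates.*

The third rate in (1) splits into two regimes.

**Theorem 1.2.** *Let $m>k$. Noninteractive protocols achieve the following.*

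1. *Suppose $m\le k4^s$ and $n\big(k\wedge\ell\wedge\frac{s}{\log(1+\lambda)}\big)\ge Ck\log^2(1+\lambda)$. Then*
$$\mathcal R\lesssim\sqrt{\frac k{mn}}\vee\sqrt{\frac{k^2}{mn\ell}}\vee\sqrt{\frac{k^2\log(1+m/k)}{mns}} .$$
2. *Suppose $m>k4^s$ and $2^s\ge256\log\lambda$. Put $h=\lceil\log\lambda/\log(2^s/\log\lambda)\rceil$. If $n\ge C^hk\log^2\lambda$, then already with $\ell=1$,*
$$\mathcal R\le C^h\sqrt{\frac kn}\left(\frac k{m2^s}\right)^{1/3}.$$

Both new terms are necessary, even with interaction.

**Theorem 1.3.** *Let $m>k$. For every $n$ and every $\ell\le s$,*
$$\mathcal R\gtrsim\begin{cases}1\wedge\left(\sqrt{\dfrac k{mn}}\vee\sqrt{\dfrac{k^2\log(1+m/k)}{mns}}\right),& m\le k4^s,\\[3mm] 1\wedge\sqrt{\dfrac kn}\left(\dfrac k{m2^s}\right)^{1/3},& m>k4^s.\end{cases}$$
*If $m\ge k\log k$, then also $\mathcal R\gtrsim1\wedge\sqrt{k^2/(mn\ell)}$.*

For $\ell=s$, write the rate as $\sqrt{k/(nN)}$, so that a user is worth $N$ centralized samples. Within the ranges of the theorems, and up to the factor $C^h$ in the last column, $N$ has the following order.

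| $m\le k/2^s$ | $k/2^s<m\le k$ | $k<m\le k4^s$ | $m>k4^s$ |
|---|---|---|---|
| $\dfrac{m2^s}{k}$ | $m\wedge\dfrac{s}{\log(1+k/m)}$ | $m\wedge\dfrac{ms}{k\log(1+m/k)}$ | $\left(\dfrac{m2^s}{k}\right)^{2/3}$ |

In the two middle regimes, $N/m\asymp1\wedge s/\log\binom{m+k}{k}$. This is the fraction of its exact histogram that a user can store.

The theorems also determine the memory needed for the third rate in (1). For $m\ge k\log k$ and $\ell\le k$, it is $\Theta(\ell\log(1+m/k))$ bits. For $\ell=1$, it is $\frac12\log(m/k)\pm O(1)$ bits.

**About the restrictions.** The conditions on $n$ pay for a localization stage, like the conditions in [1]. If $s\ge\alpha\log\lambda$ for a fixed $\alpha>0$, the last regime is tight up to a constant depending on $\alpha$. If only $2^s/\log\lambda\to\infty$, a gap of $\lambda^{o(1)}$ remains.

We do not determine the rate when $2^s=O(\log\lambda)$, where results on constant width [5, 10] indicate different behavior. Our bounds also need not match when $\ell<s$ and $m<k\log k$ hold together.

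**Our algorithm.** A tree reduces the problem to estimating the biases of coins. Each coin is processed by nested modular counters. The inner counters do not store the state of the outer ones, because that state can be read off the clock.

**Our lower bounds.** We bound the Fisher information of the memory state in two ways. The first argument shows that accumulating information uses entropy at every resolution, and then sums over resolutions. The second shows that moving the conditional score a distance $R$ takes about $kR^3$ state–time pairs. A chaining argument gives this with no loss in the dimension.

### 1.4 Related works

Yuan, Guo and Huang [12] extend [1] to other losses. Our tree is a streaming form of their successive refinement. Neither paper limits memory. The passage from Fisher information to distributed lower bounds follows Barnes, Han and Özgür [2]. Shamir [9] treats memory and communication constraints in a common framework.

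The closest streaming results concern one machine and the *coin problem*. Braverman, Garg and Woodruff [3] prove a logarithmic information cost for majority, together with direct sum theorems. Our factor $\log(1+m/k)$ is an analogue for Fisher information.

Braverman, Garg and Zamir [4] show that the memory needed to detect a bias $m^{-c}$ has a threshold at $c=1/3$. That exponent, and the idea of recursion without a stack, are theirs. Here the upper bound must hold at all biases at once. The lower bound must hold in every dimension, even when each user is almost uninformative about each coordinate.

Wu, Wang and Deng [11] use modular counters for mean estimation from a single stream. There the number of states caps the accuracy, since the final state encodes the estimate. In our setting, averaging over users removes this cap.

Lemma B.1 adapts the quadratic potential from the maximum overhang theorem of Paterson, Peres, Thorup, Winkler and Zwick [8]. It also uses the chord construction of Chacon and Walsh [6].

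## 2 Start with one coin: from counters to nested counters

A *coin program* reads i.i.d. Bernoulli$(q)$ bits and outputs one bit. Its *width* is its number of states, and its *length* is the number of bits it reads. It *computes* $F$ if it outputs 1 with probability $F(q)$.

**Lemma 2.1.** *Let $4\le u\le V$ be powers of 4, and let $d=\lceil\log V/\log u\rceil$. For $r\ge C^d\log^2V$, there are $r$ coin programs of width at most $2du$ and length at most $V^3/u$ with the following property. Their outputs on independent streams give an estimate $\hat q\in[0,1]$ such that*
$$\mathbb E|\hat q-q|\le\frac{C^d}{V\sqrt r}\qquad\text{for every }q\in[0,1].$$

### 2.1 Two building blocks

Read $u^2$ bits and keep their sum $c$ modulo $u$. Output 1 with probability $\frac12(1+\cos\frac{2\pi c}u)$, or use the sine instead. These two programs compute
$$f_{u,0}=\frac{1+\operatorname{Re}z}2,\qquad f_{u,1}=\frac{1+\operatorname{Im}z}2,\qquad z(q)=(1-q+qe^{2\pi i/u})^{u^2}.$$

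**Claim 2.2.** *For $u\ge4$, both functions are $4u$-Lipschitz. If $|q-q'|\le2^{-12}/u$, then*
$$\max_{a\in\{0,1\}}|f_{u,a}(q)-f_{u,a}(q')|\ge2^{-9}u|q-q'|.$$

*Proof.* The base of the power has modulus between $\cos(\pi/u)$ and 1, and $\cos(\pi/u)^{u^2}\ge2^{-8}$. Also $4/u\le|e^{2\pi i/u}-1|\le2\pi/u$. Hence $u/64\le|z'|\le2\pi u$ and $|z''|\le4\pi^2u^2$. In the stated range, Taylor's theorem gives $|z(q)-z(q')|\ge u|q-q'|/128$. ∎

**Claim 2.3.** *If $F$ is computed with width $w$ and length $\tau$, then $f_{u,a}\circ F$ is computed with width $w+2u$ and length $u^3\tau$.*

*Proof.* Add states $(c,\text{waiting})$ and $(c,\text{done})$ for $c\in\mathbb Z_u$, and start in $(0,\text{waiting})$. Divide time into $u^2$ rounds, each with $u$ slots of length $\tau$.

In slot $c$, a machine in state $(c,\text{waiting})$ runs the program for $F$ without storing $c$. On obtaining the output $b$ it moves to $(c+b,\text{done})$. This is possible because the clock determines $c$. All other added states stay unchanged during the slot.

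At the end of a round, "done" becomes "waiting". Each round therefore adds one independent Bernoulli$(F(q))$ bit to the counter. Moves that read no input are absorbed into the adjacent transitions. ∎

### 2.2 Algorithm and proof of Lemma 2.1

Write $V=4^J$. For $1\le j\le J$, factor $4^j=u_1\cdots u_{d'}$, where $d'\le d$, all factors but the last equal $u$, and the last lies in $[4,u]$. Let $\mathcal F_j$ consist of all compositions
$$f_{u_{d'},a_{d'}}\circ\dots\circ f_{u_1,a_1}.$$
By Claim 2.3, each has width at most $2du$ and length $4^{3j}/u_1\le V^3/u$. Let $\mathcal F_0$ contain only the identity.

Put $\alpha=2^{-12}4^{-d}$ and $\gamma=2^{-9d}$. Choosing $a_1,a_2,\dots$ in turn by Claim 2.2 gives
$$|q-q'|\le\alpha4^{-j}\quad\Longrightarrow\quad\max_{F\in\mathcal F_j}|F(q)-F(q')|\ge\gamma4^j|q-q'|.\tag{2}$$
The Lipschitz bound keeps each intermediate pair within the range of the claim.

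Divide half of the $r$ programs evenly among the functions in $\mathcal F_0,\dots,\mathcal F_{J-1}$. Divide the other half evenly among those in $\mathcal F_J$. Let $\hat F$ be the observed frequency of ones for $F$.

**Localization.** Let $I$ be the set of $q'$ such that $|F(q')-\hat F|\le\alpha\gamma/8$ for all $F\in\mathcal F_0\cup\dots\cup\mathcal F_{J-1}$. Hoeffding's inequality gives, for an absolute $C'$,
$$\Pr(q\notin I)\le J2^{d+1}\exp\left(-\frac r{C'^dJ}\right)\le\frac1{V\sqrt r}.$$
The second inequality uses $r\ge C^d\log^2V$ with $C$ large.

If $q,q'\in I$, the identity function gives $|q-q'|\le\alpha/4$. Applying (2) for $j=1,\dots,J-1$ improves this to $|q-q'|\le\alpha/V$.

**Refinement.** Let $\hat q\in I$ minimize $\max_{F\in\mathcal F_J}|F(\hat q)-\hat F|$, with $\hat q=0$ if $I$ is empty. When $q\in I$, (2) gives
$$\gamma V|\hat q-q|\le2\max_{F\in\mathcal F_J}|\hat F-F(q)|.$$
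The right side has expectation at most $C^d/\sqrt r$. This proves the lemma. ∎

## 3 Distribution estimation with $s$ bits: a second phase transition

Pad the alphabet to size $k'\in[k,2k)$, a power of two. Choose a power of two $L\in[2,k']$ and write $g=k'/L=2^H$. Take a complete binary tree with levels $0,\dots,H$, and give each node of level $H$ exactly $L$ leaves. The leaves are the symbols. Write $\mathbf p(v)$ for the mass below node $v$, and designate one child of each internal node as its *default*.

**Registers.** Let $m_0=m\wedge k$. An internal node $v$ at level $j$ has block length $b=1\vee\lfloor m_02^j/g\rfloor$. Its *register* starts at the default child and reads $b$ samples. Whenever a sample falls below $v$, the register records the child containing it. This takes at most $L$ states.

The register ends at a non-default child $c$ with probability
$$F_c=\frac{\mathbf p(c)}{\phi_v(\mathbf p(v))},\qquad\text{where }\ \phi_v(x):=\Big(\sum_{i=0}^{b-1}(1-x)^i\Big)^{-1}.$$
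The function $\phi_v$ is nondecreasing on $[0,1]$. The function $\phi_v(x)-x=(\sum_{i=1}^b(1-x)^{-i})^{-1}$ is nonincreasing. So $\phi_v$ is 1-Lipschitz and $\phi_v(x)\le x+1/b$, which gives
$$\sum_{v\text{ at level }j}\phi_v(\mathbf p(v))\le1+2g/m_0 .\tag{3}$$
Extend $\phi_v$ continuously by constants outside $[0,1]$.

**Lemma 3.1.** *Suppose that for each $v$ the server has estimates $\hat F_c\ge0$ with $\sum_c\hat F_c\le1$, where $c$ ranges over the non-default children. Then it can compute $\hat{\mathbf p}\in\Delta_k$ with*
$$\mathrm{TV}(\hat{\mathbf p},\mathbf p)\le2\sum_v\phi_v(\mathbf p(v))\sum_c|\hat F_c-F_c|.$$

*Proof.* Set $\tilde{\mathbf p}(\text{root})=1$ and $\tilde{\mathbf p}(c)=\phi_v(\tilde{\mathbf p}(v))\hat F_c$. Give the default child the remainder of $\tilde{\mathbf p}(v)$. Write $e_v=\tilde{\mathbf p}(v)-\mathbf p(v)$. For some $\theta_v\in[0,1]$,
$$e_c=\theta_v\hat F_ce_v+\phi_v(\mathbf p(v))(\hat F_c-F_c).$$
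The default child has error $e_v-\sum_ce_c$. Hence the absolute errors of all children sum to at most
$$|e_v|+2\phi_v(\mathbf p(v))\sum_c|\hat F_c-F_c|.$$
Sum down the tree, and project onto $\Delta_k$ in $\ell_1$. The projection at most doubles the error. ∎

**Assigning users.** A *task* for $v$ runs its register on $\tau$ consecutive blocks, where $\tau\le1\vee\lambda$, and reports on the results. Each user will run at most $T\le m_0\wedge g$ tasks, with separate memory for each.

Create $r_j=\lfloor\frac{nT}{4g}2^{(H-j)/2}\rfloor$ tasks for each node at level $j$. There are at most $nT$ tasks in total. List them node by node and deal them cyclically to the users.

A user receives at most $T\wedge\lceil r_j/n\rceil\le T\wedge(g/2^j)$ tasks for any one node. Together these read at most $\tau m_0\le m$ samples, so they can use disjoint parts of the stream. All tasks for a given node are then independent. If $nT\ge4g$, we have
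$$\sum_jr_j^{-1/2}\lesssim\sqrt{g/(nT)} .\tag{4}$$

### 3.1 Regime $m\le k$: the message is memory enough

Take $\tau=1$, and let each task report its register. The empirical frequencies satisfy
$$\mathbb E\sum_c|\hat F_c-F_c|\le\sqrt{\frac{L\,\mathbf p(v)}{r_j\,\phi_v(\mathbf p(v))}} .$$
Lemma 3.1, Cauchy–Schwarz, (3) and (4) give
$$\mathcal R\lesssim\sqrt{\frac k{nT}}\sqrt{1+\frac g{m_0}} .\tag{5}$$
This bound is trivial when $nT<4g$, so it holds for all $n$.

If $m\le k/2^s$, take $L=2^s$ and $T=1$. Otherwise let $L$ be the largest power of two not exceeding $2\vee(k/m)$. Then $m/2\le g\le4m$, and we take $T=m\wedge g\wedge\lfloor s/\log L\rfloor$. These choices give the upper bounds of Theorem 1.1.

### 3.2 Regime $k<m\le k4^s$: parallel counters

From now on $L=2$, so $k/2\le g<k$. If $\lambda$ is bounded by a constant, (5) with $T=g\wedge\ell$ suffices. Assume therefore that $\lambda\ge256$.

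Each register produces one coin toss per block. Let the tasks for a node run the programs of Lemma 2.1 on these tosses. A task then needs at most $4du$ states and reports one bit. If $V^3/u\le\lambda$ and $nT\ge C^dk\log^2V$, then Lemma 3.1, (3) and (4) give
$$\mathcal R\le\frac{C^d}V\sqrt{\frac k{nT}} .\tag{6}$$

Let $u=V$ be the largest power of 4 not exceeding $\sqrt\lambda/4$. Then $d=1$ and a task needs at most $\sqrt\lambda$ states. Taking $T=g\wedge\ell\wedge\lfloor2s/\log\lambda\rfloor$ proves Theorem 1.2(1).

### 3.3 Regime $m>k4^s$: one nested counter

Take $T=1$, and let $u$ be the largest power of 4 not exceeding $2^s/(4h)$. Since $h\le\log\lambda$ and $2^s\ge256\log\lambda$,
$$u\ge\frac{2^s}{16h}\ge\sqrt{\frac{2^s}{\log\lambda}} .$$
Let $V$ be the largest power of 4 with $V^3\le u\lambda$. As $u^2\le\lambda$, we have $u\le V\le\sqrt\lambda$. Hence $d\le h$, and the task fits in $2^s$ states. Finally $V\gtrsim(2^s\lambda/h)^{1/3}$, so (6) proves Theorem 1.2(2). ∎

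## 4 Lower bounds

Let $K=\lfloor k/2\rfloor$ and $\mu=m/K$, so that $2\lambda\le\mu\le3\lambda$. Identify $2K$ of the symbols with the signed basis vectors $\pm\mathbf e_j$ of $\mathbb R^K$. The hard instances are
$$\mathbf p_\theta(\pm\mathbf e_j)=\frac{1\pm\theta_j}{2K}.$$
At $\theta=0$ the samples $\xi_1,\dots,\xi_m$ are uniform on these vectors. The score of the first $t$ samples is $\Sigma_t=\xi_1+\dots+\xi_t$. The Fisher information of a message $Y$ at $\theta=0$ therefore has trace $\mathbb E|\mathbb E[\Sigma_m\mid Y]|^2$. Let $\mathcal I$ be the supremum of this trace over all programs with $s$ bits of memory and $\ell$ bits of output.

**Lemma 4.1.** $\mathcal R\gtrsim1\wedge\sqrt{K/(n\mathcal I)}$.

*Proof.* Fix $\theta\in[-\frac12,\frac12]^K$. Given a sample $\pm\mathbf e_j$, keep it with probability $\frac12$, and otherwise redraw its sign with mean $2\theta_j$. This uses no memory and turns $\mathbf p_\eta$ into $\mathbf p_{\theta+\eta/2}$. So every message has Fisher trace at most $4\mathcal I$ at $\theta$. By the chain rule, conditionally on the public seed, the transcript has Fisher trace at most $4n\mathcal I$.

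Let $\gamma=\frac12(1\wedge\sqrt{K/(n\mathcal I)})$. Draw the $\theta_j$ independently with density $\gamma^{-1}\cos^2(\pi\theta_j/2\gamma)$ on $[-\gamma,\gamma]$. For this prior, the van Trees inequality [7] states that every estimator satisfies
$$\mathbb E|\hat\theta-\theta|^2\ge\frac{K^2}{4n\mathcal I+K\pi^2/\gamma^2}\ge\frac{K\gamma^2}{11}.$$
Let $\hat\theta_j$ be $K(\hat{\mathbf p}(\mathbf e_j)-\hat{\mathbf p}(-\mathbf e_j))$, clipped to $[-\gamma,\gamma]$. Then $|\hat\theta-\theta|^2\le4\gamma K\,\mathrm{TV}(\hat{\mathbf p},\mathbf p_\theta)$. Hence $\mathcal R\ge\gamma/44$. ∎

**Lemma 4.2.** *The following bounds hold.*

1. $\mathcal I\le m$, $\ \mathcal I\le2^\ell\mu$, *and* $\mathcal I\lesssim\ell(\mu+\log k)$.
2. $\mathcal I\lesssim s/\log(1+1/\lambda)$ *if $\lambda\le1$, and* $\mathcal I\lesssim s\lambda/\log(1+\lambda)$ *if $\lambda\ge1$.*
3. $\mathcal I\lesssim(2^s\lambda)^{2/3}$ *if $\lambda\ge4^s$.*

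Item 1 does not use the memory limit, and follows the arguments of [2]. The covariance matrix of $\mathbb E[\Sigma_m\mid Y]$ is at most $\mu$ times the identity and has rank at most $2^\ell$. This gives the first two bounds.

For the third, condition on the sequence $Z$ of unsigned samples. Let $n_*$ be the largest number of times an index occurs in $Z$. Given $Z$, every unit projection of $\Sigma_m$ is $n_*$-subgaussian. Therefore
$$|\mathbb E[\Sigma_m\mid Z,Y=y]|^2\le2n_*\ln\frac1{\Pr(y\mid Z)}.$$
Average over $y$ and $Z$, and use $\mathbb En_*\le\ln K+(e-1)\mu$.

Items 2 and 3 are proved in Appendices A and B. Substituting Lemma 4.2 into Lemma 4.1 gives Theorem 1.3 and the lower bounds of Theorem 1.1.

# Appendix

Fix a program, take $\theta=0$, and let $S_t=\mathbb E[\Sigma_t\mid M_t]$. By Jensen's inequality it suffices to bound $\mathbb E|S_m|^2$. The sample $\xi_{t+1}$ is fresh, and $M_{t+1}$ depends on the past only through $M_t$. Therefore
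$$S_0=0,\qquad S_{t+1}=\mathbb E[S_t+\xi_{t+1}\mid M_{t+1}].\tag{7}$$

## A Entropy at every resolution: proof of Lemma 4.2(2)

### A.1 The potential

For $\sigma>0$, put $\tau=2(\sigma\vee1)$ and define the Huber loss
$$\psi_\sigma(z)=\sigma^{-2}\begin{cases}z^2,&|z|\le\tau,\\2\tau|z|-\tau^2,&|z|>\tau.\end{cases}$$
Let $D_\sigma(x)=\sum_j\psi_\sigma(x_j)$. For a finitely supported probability measure $q$ on $\mathbb R^K$, let
$$\Lambda_{\sigma,q}(x)=-\ln\int e^{-D_\sigma(x-y)}q(dy).$$
For a finitely supported random vector $S$, define
$$\mathcal H_\sigma(S)=\inf_q\mathbb E\Lambda_{\sigma,q}(S),\qquad\Phi_\sigma(S)=\mathbb E|S|^2-\sigma^2\mathcal H_\sigma(S).$$
The quantity $\mathcal H_\sigma$ is a rate–distortion Lagrangian, and measures entropy at resolution $\sigma$. Taking $q$ uniform on the support of $S_t$ gives
$$0\le\mathcal H_\sigma(S_t)\le s.\tag{8}$$

Since $\psi_\sigma''\le2/\sigma^2$, the function $|x|^2/\sigma^2-D_\sigma(x-y)$ is convex in $x$. A log-sum-exp of convex functions is convex, so $|x|^2-\sigma^2\Lambda_{\sigma,q}(x)$ is convex. By (7) and Jensen's inequality,
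$$\Phi_\sigma(S_{t+1})\le\Phi_\sigma(S_t+\xi_{t+1}).\tag{9}$$

### A.2 The effect of one sample

**Lemma A.1.** *Let $A=\exp(9(1\vee\sigma^{-2}))$, and suppose $2A/K\le\sigma^2$. Let $\xi$ be uniform on $\{\pm\mathbf e_j\}$ and independent of $S$. Then*
$$\Phi_\sigma(S+\xi)\le\Phi_\sigma(S)+\frac{2A}K\big(\mathcal H_\sigma(S)-\mathcal H^+\big),$$
*where $\mathcal H^+=\mathcal H_{2\sigma}(S)$ if $\sigma\ge1$, and $\mathcal H^+=0$ otherwise.*

*Proof.* Let $a_\pm(z)=\sigma^{-2}+\psi_\sigma(z)-\psi_\sigma(z\pm1)$. We first show that
$$\tfrac12\big(e^{a_+(z)}+e^{a_-(z)}\big)-1\le A\sigma^{-2}\psi_\sigma(z).\tag{10}$$

If $|z|\le\tau-1$, the left side equals $\cosh(2z/\sigma^2)-1$. This is at most $2e^{2\tau/\sigma^2}\sigma^{-2}\psi_\sigma(z)$, and $2e^{2\tau/\sigma^2}\le A$.

If $|z|>\tau-1$, then $\psi_\sigma(z)\ge1$. Convexity gives $a_\pm\le\sigma^{-2}\mp\psi_\sigma'(z)$, so the left side is at most $e^{1/\sigma^2}\cosh(2\tau/\sigma^2)-1$. For $\sigma\ge1$ this is at most $e^{9/\sigma^2}-1\le e^9\sigma^{-2}$. For $\sigma<1$ it is at most $e^{5/\sigma^2}$. This proves (10).

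Fix $q$ and $x$, and write $\Lambda=\Lambda_{\sigma,q}$. Let $\pi(dy)\propto e^{-D_\sigma(x-y)}q(dy)$ and $\bar D(x)=\mathbb E_\pi D_\sigma(x-y)$. Then
$$\sigma^{-2}+\Lambda(x)-\Lambda(x\pm\mathbf e_j)=\ln\mathbb E_\pi e^{a_\pm(x_j-y_j)} .$$
Use $\ln v\le v-1$, average over $j$ and the sign, and apply (10). This gives
$$1+\sigma^2\Lambda(x)-\sigma^2\mathbb E\Lambda(x+\xi)\le\frac AK\bar D(x).\tag{11}$$

Next, $\Lambda(x)=\bar D(x)+\mathrm{KL}(\pi\|q)\ge\bar D(x)$. For $\sigma\ge1$ we also have $\psi_{2\sigma}(z)=\psi_\sigma(z/2)\le\psi_\sigma(z)/2$. The Gibbs variational principle then gives
$$\Lambda_{2\sigma,q}(x)\le\tfrac12\bar D(x)+\mathrm{KL}(\pi\|q)=\Lambda(x)-\tfrac12\bar D(x).$$
So in both cases $\mathbb E\bar D(S)\le2(\mathbb E\Lambda(S)-\mathcal H^+)$.

Since $\mathbb E|S+\xi|^2=\mathbb E|S|^2+1$, inequality (11) yields
$$\mathbb E|S+\xi|^2-\sigma^2\mathbb E\Lambda(S+\xi)\le\mathbb E|S|^2-\Big(\sigma^2-\frac{2A}K\Big)\mathbb E\Lambda(S)-\frac{2A}K\mathcal H^+ .$$
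The factor in parentheses is nonnegative. Take the supremum over $q$. ∎

### A.3 Summing over resolutions

For $J\ge1$, apply Lemma A.1 at $\sigma=2^7,\dots,2^{6+J}$. Its hypothesis holds because $2e^9\le2^{14}$. With (8) and (9), each such $\sigma$ gives
$$\mathbb E|S_m|^2\le\sigma^2s+\frac{2e^9}K\sum_{t<m}\big(\mathcal H_\sigma(S_t)-\mathcal H_{2\sigma}(S_t)\big).$$
Average over the $J$ resolutions. The entropy differences telescope, so
$$\mathbb E|S_m|^2\le4^{6+J}s+\frac{2e^9\mu s}J .$$
Take $J=\lceil\frac14\log(1+\mu)\rceil$. This proves the claim whenever $\mu\ge e^{-18}$.

If $\mu<e^{-18}$, use the single resolution $\sigma^2=18/\ln(1/\mu)<1$. Then $A=\mu^{-1/2}$, and
$$2A/K\le2A\mu=2\sqrt\mu\le\sigma^2.$$
Lemma A.1 gives $\mathbb E|S_m|^2\le(\sigma^2+2A\mu)s\le36s/\ln(1/\mu)$. ∎

## B The cubic cost of moving the score: proof of Lemma 4.2(3)

Let $w=2^s$ and $R=C_0(w\mu)^{1/3}$, where $C_0$ is a large absolute constant. Since $w^2\le\mu$, we have $w\le R$. We will prove that $\mathbb E|S_m|^2\lesssim R^2$.

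### B.1 Stopping at radius $R$

The values of $S_m$ span a subspace $E$ of dimension at most $w$. Let $\Pi$ be the orthogonal projection onto $E$. A *node* is a pair consisting of a time and a state.

For a run started at node $a$, let $\Sigma$ be the sum of the samples it reads, and put
$$\mathcal T(a)=\mathbb E\big|\mathbb E[\Pi\Sigma\mid M_m]\big|^2.$$
Let $a_0$ maximize this quantity, with value $\mathcal T^*\ge\mathbb E|S_m|^2$. All runs below start at $a_0$.

We mark nodes in order of time, and stop a run at its first marked node. For a node $a$ that the stopped run reaches with positive probability, let $s_a$ be the conditional mean of the projected sum read so far, given that it reaches $a$. Mark $a$ if $|s_a|\ge R$. Ignore nodes that are never reached.

Call a node *active* if it is unmarked and its time is less than $m$. There are at most $wm$ active nodes. For $a\ne a_0$, the vector $s_a$ is an average of vectors $s_{a'}+\Pi\xi$ with $a'$ active. Hence $|s_a|\le R+1$ for every $a$.

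Let $W$ be the node at which the stopped run ends. We will show that
$$\Pr(W\text{ is marked})\le\tfrac12.\tag{12}$$

This suffices. Let the run continue past $W$, and split $\Pi\Sigma=\Sigma'+\Sigma''$ into the parts read before and after $W$. Given $W$, the final state is independent of $\Sigma'$. Thus $|\mathbb E[\Sigma'\mid M_m]|\le R+1$. Moreover,
$$\mathbb E|\mathbb E[\Sigma''\mid M_m]|^2\le\mathbb E|\mathbb E[\Sigma''\mid W,M_m]|^2=\mathbb E\,\mathcal T(W)\le\mathcal T^*/2,$$
since $\mathcal T(W)=0$ when $W$ is unmarked. So $\sqrt{\mathcal T^*}\le R+1+\sqrt{\mathcal T^*/2}$, and $\mathcal T^*\lesssim R^2$.

### B.2 One direction

Fix a unit vector $\mathbf u\in E$ and write $x_a=\langle\mathbf u,s_a\rangle$.

**Lemma B.1.** *Let $r\ge0$ and $\Delta\ge8$. Suppose at most $Kb$ active nodes have $x_a\ge r$. Then for every integer $i\ge1$,*
$$\Pr\big(x_W\ge r+(2i+1)\Delta\big)\le(88b/\Delta^3)^i .$$

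*Proof.* Open the active nodes one at a time, in order of time. At each stage, the run proceeds until it meets a node that is not open. Let $X$ be the conditional mean of the $\mathbf u$-component of the sum read so far, given that node. Initially $X=0$, and finally $X=x_W$. Put $U(z)=\mathbb E(X-z)_+$.

*A dominating function.* Just before $a$ is opened, $X=x_a$ on the event that the run waits at $a$. Opening $a$ adds $\langle\mathbf u,\xi\rangle$ to $X$ on this event, and then takes a conditional expectation. By Jensen's inequality, the new $U$ is at most $\frac1K\sum_jU^j$, where $U^j$ corresponds to adding $\pm u_j$ with a fair sign. Each $U^j$ is convex and agrees with $U$ outside
$$I_j=(x_a-|u_j|,\,x_a+|u_j|).$$

Define a nonincreasing function $G:\mathbb R\to[0,1]$ as follows. Initially $G(z)=\mathbb 1\{z<0\}$. When $a$ is opened, replace $G$ by $\frac1K\sum_jG^j$. Here $G^j$ equals $G$ outside $I_j$, and on $I_j$ it equals the average of $G$ over $I_j$.

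The function $z\mapsto\int_z^\infty G^j$ is affine on $I_j$ and equals $\int_z^\infty G$ elsewhere. Convexity of $U^j$ and induction therefore give, at every stage,
$$U(z)\le\int_z^\infty G .\tag{13}$$

*Crossing one interval.* Suppose that $z_0\ge r$ and that $G(z_0)\le\rho$ at every stage. Let $\varphi$ equal $\rho$ up to $z_0+2$, decrease linearly to 0 at $z_0+\Delta/2$, and vanish afterwards. It is $\kappa$-Lipschitz with $\kappa=4\rho/\Delta$. Consider the convex functional
$$\mathcal Q(G)=\int_{z_0}^\infty(G-\varphi)_+^2,$$
which is initially zero.

Opening a node with $x_a<z_0+1$ changes $G$ only below $z_0+2$. The integrand vanishes on $[z_0,z_0+2]$ both before and after, so $\mathcal Q$ is unchanged.

If $x_a\ge z_0+1$, every $I_j$ lies in $[z_0,\infty)$. Let bars denote averages over a nonempty $I_j$. The inequality $(x+y)_+^2\le x_+^2+2x_+y+y^2$ and Jensen's inequality give
$$\int_{I_j}(\bar G-\varphi)_+^2\le|I_j|(\bar G-\bar\varphi)_+^2+\int_{I_j}(\varphi-\bar\varphi)^2\le\int_{I_j}(G-\varphi)_+^2+\frac{\kappa^2|I_j|^3}{12}.$$
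Since $\sum_j|u_j|^3\le1$, the opening increases $\mathcal Q$ by at most $2\kappa^2/(3K)$.

There are at most $Kb$ such openings, so $\mathcal Q\le11b\rho^2/\Delta^2$ throughout. Monotonicity of $G$ gives $\mathcal Q\ge\frac\Delta2G(z_0+\Delta)^2$. Hence, at every stage,
$$G(z_0+\Delta)\le\eta\rho,\qquad\eta:=\sqrt{22b/\Delta^3}.$$

*Iteration.* Starting from $G(r)\le1$, we get $G(r+j\Delta)\le\eta^j$ for all $j\ge0$. If $\eta>\frac12$, the lemma is trivial. Otherwise Markov's inequality and (13) bound the probability in the lemma by
$$U(r+2i\Delta)/\Delta\le2\eta^{2i}\le(4\eta^2)^i.\qquad∎$$

### B.3 All directions: proof of (12)

A union bound over directions would lose a factor that grows with $w$. We use instead the fact that Lemma B.1 counts only nodes lying far out in the chosen direction.

Define two measures on $E$:

- $\nu$ is the law of $s_W/R$, restricted to the event that $W$ is marked. It is supported on $1\le|y|\le1+1/R$.
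- $\beta$ puts mass $1/(KR^3)$ at $s_a/R$ for each active node $a$. It is supported in the unit ball and has total mass at most $\varepsilon:=C_0^{-3}$.

We must show that $\nu(E)\le\frac12$. Write $B(y,\delta)$ for a closed ball. Fix $i=2^{16}$ and $C_1=88(4i+2)^3$.

**Claim B.2.** *If $C_0$ is large enough, then for all $y\in\operatorname{supp}\nu$ and $R^{-1/3}\le\delta\le1$,*
$$\nu(B(y,\delta/2))\le\big(C_1\delta^{-6}\beta(B(y,2\delta))\big)^i .$$

*Proof.* Apply Lemma B.1 with
$$\mathbf u=y/|y|,\qquad r=(1-\delta^2)R,\qquad\Delta=\delta^2R/(4i+2).$$
For large $C_0$ we have $\Delta\ge8$ and $|y-\mathbf u|\le1/R\le\delta/2$.

If $|z|\le1$ and $\langle\mathbf u,z\rangle\ge1-\delta^2$, then $|z-\mathbf u|\le\sqrt2\delta$, so $z\in B(y,2\delta)$. We may therefore take $b=R^3\beta(B(y,2\delta))$.

If $|z|\ge1$ and $z\in B(y,\delta/2)$, then $|z-\mathbf u|\le\delta$. Hence
$$\langle\mathbf u,z\rangle\ge1-\delta^2/2=(r+(2i+1)\Delta)/R.$$
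So the lemma bounds $\nu(B(y,\delta/2))$ as claimed. ∎

Let $\delta_j=8^{-j}$, and let $J\ge1$ be the first index with $\delta_J<R^{-1/3}$. We construct sets
$$\operatorname{supp}\nu=\Omega_0\supseteq\Omega_1\supseteq\dots\supseteq\Omega_J$$
and numbers $\rho_j$ such that $\nu(\Omega_j\cap B(z,2\delta_j))\le\rho_j$ for every $z\in E$. Start with $\rho_0=1$.

Given $\Omega_j$ with $j<J$, Fubini's theorem gives
$$\int_{\Omega_j}\beta(B(y,2\delta_j))\,\nu(dy)\le\varepsilon\rho_j .$$
Let $\Omega_{j+1}$ consist of the $y\in\Omega_j$ with $\beta(B(y,2\delta_j))\le2^{j+3}\varepsilon\rho_j$. By Markov's inequality this removes $\nu$-mass at most $2^{-j-3}$. All steps together remove at most $\frac14$.

A ball of radius $2\delta_{j+1}$ that contains a point $y\in\Omega_{j+1}$ lies inside $B(y,\delta_j/2)$. Choose $C_0$ so large that $8C_1\varepsilon\le\frac12$. By Claim B.2 we may take
$$\rho_{j+1}=\big(2^{19j-1}\rho_j\big)^i .$$
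Since $i=2^{16}$, induction gives $\log(1/\rho_j)\ge2^{15j}=\delta_j^{-5}$ for $j\ge1$.

Finally, $\dim E\le w\le R\le\delta_J^{-3}$. The ball of radius 2 in $E$ is covered by $(3/\delta_J)^{\dim E}$ balls of radius $2\delta_J$. As $\delta_J\le\frac18$,
$$\nu(\Omega_J)\le(3/\delta_J)^{\delta_J^{-3}}\,2^{-\delta_J^{-5}}\le\tfrac14 .$$
Thus $\nu(E)\le\frac12$. This proves (12) and completes the proof of Lemma 4.2. ∎
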